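# Unlabeled examples save a power of k in evaluating the best k-interval discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** Unlabeled examples are usually thought to be of little use for discretization unless the classes are tied to the input distribution. This article shows that they are valuable, with no assumption on the data distribution, when the goal is to evaluate the best discretization into $k$ intervals rather than to construct it. Suppose that $n$ out of $N$ independent examples carry a label. Fix a small accuracy $\varepsilon$, on which the hidden constants may depend, and let $k$ be large. Deciding whether $k$ intervals classify perfectly or have error at least $\varepsilon$ takes of order $\sqrt k\,e^{\Theta(k/N)}$ labels. For two classes, estimating the optimal error within $\varepsilon$ takes $k^{1-\alpha}e^{\Theta(k/N)}$ labels, with $\alpha$ between $c\varepsilon/\log^4(1/\varepsilon)$ and $C\varepsilon$. A polynomial saving also holds for the conditional entropy, with any fixed number of classes. All three tasks have a threshold at $N\asymp k/\log k$. Below it, they are impossible even if every example is labeled. A constant factor above it, a polynomially small fraction of the labels is enough.

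**Keywords** Semi-supervised · Discretization · Rank statistics · Property testing · Minimax bounds

## 1 Introduction

A supervised discretization method provides the bounds of the intervals. It also tells the analyst how many intervals a variable needs and how well the variable predicts the class. These evaluations guide the selection of variables and models, and one would like to have them before paying for many labels.

Bondu, Boullé and Lemaire [6] extended the MODL discretization method [7] to partially labeled data. They concluded that the extension amounts to the supervised method followed by a small move of the bounds, and they measured no gain in prediction. Their article ends by asking whether the semi-supervised framework has any value in non-parametric modeling.

This article gives a quantitative answer for the evaluation of a discretization. The distribution is arbitrary, and the learner does not choose which examples are labeled. For a fixed small accuracy $\varepsilon$ and large $k$, the numbers of labels required are as follows, up to constants depending on $\varepsilon$.

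| Task | Labeled examples only | $N$ examples in total |
|---|---|---|
| Decide whether $k$ intervals suffice | $k/\log k$ | $\sqrt k\,e^{\Theta(k/N)}$ |
| Estimate the optimal error (two classes) | $k/\log k$ | $k^{1-\alpha}e^{\Theta(k/N)}$, with $\frac{c\varepsilon}{\log^4(1/\varepsilon)}\le\alpha\le C\varepsilon$ |
| Estimate the optimal entropy (fixed number of classes) | $k/\log k$ | at most $k^{1-\alpha}e^{O(k/N)}$, for some $\alpha>0$ |

The last column is the contribution of this article. The saving is already polynomial when there are far fewer examples than intervals, so that most intervals contain no example at all.

Our procedures use only ranks. The unlabeled examples lying between two labeled ones give a noisy measure of the distance between them. A signed weighting of this count resolves distances smaller than the sample spacing, at the price $e^{O(k/N)}$. We then show that the optimal error is close to a local polynomial of low degree in the class probabilities. This degree governs the exponent $\alpha$.

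Section 2 reviews earlier work. Section 3 defines the tasks and the rank statistics. Section 4 states the results and compares the two settings. Sections 5 and 6 prove the upper and the lower bounds. Section 7 lists what remains open.

## 2 Related works

This section first places the problem in the literature, then credits the tools used below.

### 2.1 Semi-supervised discretization and testing

- **Prediction.** Without assumptions on the distribution, unlabeled data are known to bring little to minimax prediction [3, 14]. In [6], the number of labels that the criterion needs to prefer two intervals to one even increases with $N$. Theorem 1 determines the information-theoretic counterpart of that curve for $k$ intervals.
- **Testing with a known input distribution.** Following Kearns and Ron [15], Balcan et al. [1] test unions of $k$ intervals with $O(\sqrt k/\varepsilon^5)$ random labels, and $\Omega(\sqrt k)$ are necessary. They handle an unknown input distribution with $O(k^2/\varepsilon^6)$ unlabeled examples. Blum and Hu [5] reduce this to $O(k\varepsilon^{-1}\log(1/\varepsilon))$ when the learner chooses the labels.
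- **Testing without unlabeled data.** Here $\Omega(k/(\varepsilon\log k))$ examples are necessary and $O(k/\varepsilon)$ are sufficient [4, 11]. A gap between the two extreme settings therefore follows from earlier work. These works do not give the trade-off between them.
- **Estimating the optimal error.** Blum and Hu [5] do this with a number of *chosen* labels independent of $k$. For random labels, we are not aware of a published bound of the form $k^{1-\alpha}$, even with a known input distribution. Kong and Valiant [16] obtain results of this kind for linear models.

### 2.2 Origin of the tools

Extrapolation by signed weights goes back to Good and Toulmin [13]. Its modern form, and moment matching for Poisson mixtures, come from the study of support size [12, 19, 20]. A Fejér kernel serves a related purpose in [2], and gapped patterns are used to undo deletions in [10].

The disagreement between nearby points is the statistic of [1, 15], and the reduction of the optimal error to short windows is in the spirit of [5]. Polynomial approximation of non-smooth functionals is classical [9]. The sampler in Lemma 5 imitates amplitude estimation [8], and Lemma 6 uses the Lipschitz property of the two-sided Skorokhod map [17]. The Ramsey argument of Sect. 6.3 is the one used in [11].

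## 3 A semi-supervised evaluation method

This section defines the tasks and builds the statistics on which all our procedures rest. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

### 3.1 Evaluation tasks

Let $(X,Y)$ have an arbitrary law on $\mathbb R\times\{1,\dots,J\}$. A *$k$-interval rule* is a function $h:\mathbb R\to\mathcal A$ that is constant on each part of a partition into at most $k$ intervals. For a loss $\mathcal L:\mathcal A\times\{1,\dots,J\}\to[0,1]$, put
$$R_k=\inf_h\mathbb E\,\mathcal L(h(X),Y).$$
We write $E_k$ for the case of the classification error. We write $H_k$ for the infimum, over partitions into at most $k$ intervals, of the conditional entropy of $Y$ given the interval. This is the population form of the likelihood term of MODL [6, Lemma 1].

A procedure receives $n$ labeled and $N-n$ unlabeled examples, all independent. It may use their numerical values and may be randomized. It *solves* a task if it is correct with probability at least $2/3$ under every law. The tasks are:

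- **Test**$(k,\varepsilon)$: accept if $E_k=0$, and reject if $E_k\ge\varepsilon$;
- **Error**$(k,\varepsilon)$: estimate $E_k$ within $\varepsilon$;
- **Entropy**$(k,\varepsilon)$: estimate $H_k$ within $\varepsilon$.

### 3.2 Profile and risk curve

Let $F_X$ be the distribution function of $X$. Let $U$ be uniform on $[F_X(X-),F_X(X)]$ given $(X,Y)$. Then $U$ is uniform on $[0,1]$, and sorting examples by $U$ is the same as sorting by $X$ with random tie-breaking. The *profile* is $\eta_y(u)=\mathbb P(Y=y\mid U=u)$.

**Lemma 1** *$R_k$ has the same value for $(U,Y)$ as for $(X,Y)$.*

*Proof* Since $X$ is a monotone function of $U$, a rule in $X$ is a rule in $U$. Conversely, let $h$ be a rule in $U$. Each atom of $X$ corresponds to an interval on which $\eta$ is constant. On such an interval, replace $h$ by the best of the values that it takes there. This increases neither the risk nor the number of intervals, and the result is a rule in $X$. ∎

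From now on, we work with the profile. Let $\bar R$ be the greatest convex function on $[1,\infty)$ such that $\bar R(j)\le R_j$ at all integers, and define $\bar E$ likewise. Being convex with values in $[0,1]$, $\bar R$ is nonincreasing and its slopes at $x>1$ are at least $-1/(x-1)$.

**Lemma 2** *For every integer $j\ge1$, $R_{j+2}\le\bar R(j)\le R_j$.*

*Proof* Take integers $i<j<l$ and rules $h_1,h_2$ with exactly $i-1$ and $l-1$ bounds in $(0,1)$, some of which may be idle. The number of bounds of $h_2$ in $(0,x]$, minus that of $h_1$, goes from $0$ to $l-i$ by steps of size at most one. Cut just after the first points where it reaches $1,\dots,l-i-1$. This gives $l-i$ pieces, each containing one more bound of $h_2$ than of $h_1$.

Use $h_2$ on $j-i$ cyclically consecutive pieces and $h_1$ elsewhere. The resulting rule has at most $j+2$ intervals. Averaged over the $l-i$ choices, its risk is the linear interpolation at $j$ of the risks of $h_1$ and $h_2$. Finally, $\bar R(j)$ is the infimum of $R_j$ and of such interpolations, and $R_{j+2}\le R_j$. ∎

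### 3.3 Rank statistics

Stretch the profile to an interval $[0,T]$, and put $\eta=0$ outside. Draw a Poisson process of intensity $\lambda$ on $[0,T]$. Label each point with probability $\rho$, according to $\eta$, and write $\mu=\rho\lambda$. The *Poisson word* lists the labels from left to right, with a blank for each unlabeled point.

Its law depends on $T$ only through the expected counts $m=\mu T$ and $M=\lambda T$. If $m\le n/4$ and $m\le M\le N/4$, the word can be simulated from the data, except with probability $O(1/n)$. Indeed, one takes the labeled points from the first $\lfloor n/2\rfloor$ examples and the unlabeled points from the others.

A tuple of points with ranks $i_1<\dots<i_d$ has *type* $r=(i_2-i_1,\dots,i_d-i_{d-1})$ and *span* $|r|=i_d-i_1$. Fix a set $\mathcal Y\subset\{1,\dots,J\}^d$. A tuple is *counted* if all its points are labeled and their labels form an element of $\mathcal Y$. Given real weights $a(r)$, let
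$$S=\sum_{\text{counted tuples}}a(\text{type}).$$
Put $\gamma_r(x)=e^{-x}x^{r-1}/(r-1)!$ and
$$a^*(r)=(|r|+1)\Big(|a(r)|+\sum_j|a(r-e_j)|\Big),$$
where the $e_j$ are the unit vectors and $a$ vanishes off the positive integer vectors.

**Lemma 3** *The expected number of counted tuples of type $r$ is*
$$\nu(r)=\mu^d\int_{\mathbb R}\int_{\mathbb R_+^{d-1}}\prod_{j<d}\gamma_{r_j}(\lambda s_j)\sum_{y\in\mathcal Y}\prod_{i\le d}\eta_{y_i}(x+s_1+\dots+s_{i-1})\,ds\,dx\ \le\ \lambda T\rho^d.$$
*If $\sum_r a^*(r)<\infty$, then $\mathbb ES=\sum_ra(r)\nu(r)$ and*
$$\operatorname{Var}S\le\Big(\sum_ra^*(r)\Big)\Big(\sum_ra^*(r)\nu(r)\Big).$$

*Proof* A gap of length $s$ contains $r-1$ points with probability $\gamma_r(\lambda s)$. The expression for $\nu(r)$ is then the Mecke formula [18].

The Poincaré inequality for Poisson processes [18], combined with the Mecke formula, states that every square-integrable functional satisfies
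$$\operatorname{Var}S\le\mathbb E\sum_p(S-S^{-p})^2 .$$
Here $p$ ranges over the points, and $S^{-p}$ is the value after deleting $p$.

Deleting $p$ affects only the tuples whose range of ranks contains $p$. Such a tuple either disappears or has one coordinate of its type lowered by one. Its contribution thus changes by at most $a^*(r)/(|r|+1)$. At most $|r|+1$ tuples of type $r$ are affected, so $|S-S^{-p}|\le\sum_ra^*(r)$. Each tuple is affected by $|r|+1$ points, so $\mathbb E\sum_p|S-S^{-p}|\le\sum_ra^*(r)\nu(r)$. Multiplying the two bounds gives the result. ∎

The next lemma provides weights that resolve distances of order $1/(\lambda\sigma^2)$.

**Lemma 4** *Let $f(z)=\int\cos(z\xi)\,\omega(d\xi)$, where $\omega$ is a finite signed measure on $[-\sigma,\sigma]$. Then*
$$e^{-x}f(\sqrt x)=\sum_{r\ge1}c_r\gamma_r(x)\quad(x\ge0),\qquad\text{with}\quad\sum_rr^2|c_r|\le3\|\omega\|e^{2\sigma^2}.$$

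*Proof* Expanding the cosine gives $c_{r+1}=(-1)^r\frac{r!}{(2r)!}\int\xi^{2r}\omega(d\xi)$. Hence $|c_{r+1}|\le\|\omega\|\sigma^{2r}/r!$. Conclude with $(r+1)^2\le3\cdot2^r$. ∎

## 4 Comparison: semi-supervised versus supervised evaluation

This section states the results for $1\le n\le N$, then describes the two extreme regimes.

### 4.1 Mixture of labeled and unlabeled examples

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds for every $J\ge2$ and $Ck^{-1/2}\le\varepsilon\le c$.*

*(a) Test$(k,\varepsilon)$ can be solved if $n\ge C\varepsilon^{-2}\sqrt k\,\exp\big(Ck/(\varepsilon N)\big)$.*

*(b) It cannot be solved if $n\le c\,\varepsilon^{-1}\sqrt k\,\exp\big(ck/(\varepsilon N)\big)$, even when $Y$ is a function of $X$.*

**Theorem 2** *Let $J=2$. There are absolute constants $c,C>0$, and for each $\varepsilon\in(0,c]$ constants $c_\varepsilon,C_\varepsilon>0$, such that the following holds for $k\ge C_\varepsilon$.*

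*(a) Error$(k,\varepsilon)$ can be solved if $n\ge C_\varepsilon\,k^{1-c\varepsilon/\log^4(1/\varepsilon)}\exp(C_\varepsilon k/N)$.*

*(b) It cannot be solved if $n\le c_\varepsilon\,k^{1-C\varepsilon}\exp(c\varepsilon k/N)$.*

**Theorem 3** *Fix $J\ge2$ and $\varepsilon\in(0,c]$. Put $\alpha=c_J\varepsilon^2/\log^5(1/\varepsilon)$, with $c_J>0$ depending only on $J$. There is $C'=C'(\varepsilon,J)$ such that Error$(k,\varepsilon)$ and Entropy$(k,\varepsilon)$ can be solved if $k\ge C'$ and*
$$n\ge C'k^{1-\alpha}\exp(C'k/N).$$
*The same holds for estimating $R_k$ within $\varepsilon$, for any fixed loss with values in $[0,1]$, with $C'$ also depending on the loss.*

All the upper bounds are attained by procedures that use only ranks. The lower bounds hold for all procedures.

### 4.2 Labeled examples only

We have $H_k\ge E_k$, and by Fano's inequality $H_k=0$ when $E_k=0$. A solution of either estimation task therefore solves Test$(k,3\varepsilon)$, and Theorem 1(b) applies to all three tasks. With $n=N$, it forces $N\ge ck/(\varepsilon\log k)$, which recovers the bound of [4, 11].

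Conversely, Theorem 1(a) with $n=N$ attains this order for $\varepsilon\ge k^{-1/4}$. For fixed $\varepsilon$ and $J$, Theorems 2 and 3 give $O(k/\log k)$. These end points are by-products of the trade-off.

### 4.3 Many unlabeled examples

Substituting into the three theorems gives the following.

**Corollary** *Fix $J$ and a sufficiently small $\varepsilon$. For each of the three tasks there are $a,b,\alpha>0$ such that, for large $k$:*

- *if $N\le ak/\log k$, the task cannot be solved even with $n=N$;*
- *if $N\ge bk/\log k$, it can be solved with $n=\lceil k^{1-\alpha}\rceil$.*

*If $N\log k/k\to\infty$, the least sufficient $n$ for Test is $k^{1/2+o(1)}$. For Error with $J=2$, it lies between $k^{1-C\varepsilon-o(1)}$ and $k^{1-c\varepsilon/\log^4(1/\varepsilon)+o(1)}$.*

No such saving exists for constructing the rule. If $X$ is uniform on $k$ known points with random classes, then $E_k=0$, yet $k/2$ labels leave an expected error of at least $1/4$. This agrees with the experiments of [6].

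## 5 Theoretical results: upper bounds

Section 5.1 treats the test, which needs only pairs of labels. Section 5.2 approximates the optimal risk on a window by a polynomial. Section 5.3 estimates this polynomial from the Poisson word.

### 5.1 Do k intervals suffice?

*Proof of Theorem 1(a)* Take $T=1$. For a small absolute constant $c_1$, set
$$\delta=c_1\varepsilon/k,\qquad M=\min(N/4,1/\delta),\qquad m=\min(n/4,M),\qquad\sigma^2=\frac1{M\delta}\ge1 .$$

**The kernel.** The function $f(z)=\big(\sin(\sigma z/8)/(\sigma z/8)\big)^8$ is the characteristic function of a symmetric law on $[-\sigma,\sigma]$. Let $c_r$ be given by Lemma 4, and put $K(s)=e^{-Ms}f(\sqrt{Ms})$. Then $0\le K(s)\le\min\{1,(64\delta/s)^4\}$, and $K\ge c$ on $[0,\delta]$.

Hence $Z=\int_0^\infty sK(s)\,ds\asymp\delta^2$, and $w=K/Z$ satisfies
$$\int sw=1,\qquad\int w\le C/\delta,\qquad\int s^2w\le C\delta,\qquad w\ge c\delta^{-2}\ \text{on }[0,\delta].\tag{1}$$

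Let $D(s)=\int_0^{1-s}\big(1-\langle\eta(x),\eta(x+s)\rangle\big)dx$, with $D(s)=0$ for $s\ge1$. The integrand is the probability that independent labels at $x$ and $x+s$ differ. Put
$$B=\int wD,\qquad A=\delta^{-2}\int_0^\delta D\ \le\ CB .$$

The triangle inequality for disagreement shows that $D$ is subadditive. For $s\in[\delta/2,\delta]$ this gives $D(s)\le\frac2s\int_0^sD\le8As$. Every larger $s$ is a sum of numbers in that range, so
$$D(s)\le8As\qquad(s\ge\delta/2).\tag{2}$$

**$B$ separates the two cases.** A $k$-interval rule with error $e$ gives $D(s)\le(k-1)s+2e$. Thus $E_k=0$ implies $B\le k-1$.

For the other case, build a random rule. Draw a step $t$ with density $tw(t)$, and lay a grid of step $t$ with a uniform offset. Draw independent labels at the grid points in $[0,1]$. Predict the label of the last grid point to the left, and class 1 before the first grid point.

Given $t$, this rule has on average at most $2+D(t)/t$ intervals, and error at most $t+t^{-1}\int_0^tD$. By (2), $\int_0^tD\le A(\delta^2+4t^2)$. Averaging over $t$, and using (1) and Jensen's inequality, we get
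$$\bar E(B+2)\le C\delta(B+1).\tag{3}$$

Suppose that $E_k\ge\varepsilon$. Lemma 2 gives $\bar E(k-2)\ge\varepsilon$. Since $\varepsilon k$ is large, the bound on the slope gives
$$\bar E\big(k(1+\varepsilon/4)+2\big)\ge\varepsilon-\frac{\varepsilon k/4+4}{k-3}\ge\frac\varepsilon2 .$$
For small $c_1$, this and (3) force $B>k(1+\varepsilon/4)$.

**Estimation of $B$.** Apply Lemma 3 with $d=2$, $a(r)=c_r$, and $\mathcal Y$ the pairs of distinct classes. Then $\nu(r)=m^2\int\gamma_r(Ms)D(s)\,ds$, so $\hat B=S/(m^2Z)$ is unbiased for $B$. Using $\gamma_r\le1$ on $[0,\delta]$ and (2) beyond,
$$\nu(r)\le m^2\big(\delta^2A+8Ar/M^2\big)\le9rA\,m^2/M^2 .$$
Lemmas 3 and 4, with $1/M=\delta\sigma^2$, now give
$$\operatorname{Var}\hat B\le CB\,e^{6\sigma^2}/(m\delta)^2 .$$

Reject when $\hat B>k(1+\varepsilon/8)$. A mistake requires a deviation of at least $\varepsilon k/8$ when $E_k=0$, and at least $\varepsilon B/10$ when $E_k\ge\varepsilon$. By Chebyshev's inequality, its probability is at most
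$$\frac{Ce^{6\sigma^2}}{(m\delta)^2\varepsilon^2k}.$$
If $m=n/4$, this is small under the hypothesis on $n$, because $\sigma^2\le1+4k/(c_1\varepsilon N)$. Otherwise $m=M=1/\delta$ and $\sigma=1$, and it is small because $\varepsilon^2k$ is large. ∎

### 5.2 A polynomial for the optimal risk on a window

For integers $\ell,b\ge1$, consider the Jackson kernel
$$G_{\ell,b}(\varphi)=\left(\frac{\sin(\ell\varphi/2)}{\ell\sin(\varphi/2)}\right)^{2b},\qquad|\varphi|\le\pi .$$
It is an even trigonometric polynomial of degree $b(\ell-1)$. It is at least $(2/\pi)^{2b}$ for $|\varphi|\le\pi/\ell$, and at most $(\pi/(\ell|\varphi|))^{2b}$ everywhere.

For an array $v=(v_{t,y})$ with $Q$ rows and $J$ columns, let
$$\|v\|=\max_y\max_{s\le s'}\Big|\sum_{t=s}^{s'}v_{t,y}\Big|.$$

**Lemma 5** *Let $Q=2^q\ge2$, $J\ge1$ and $0<\xi<1/2$. Let $F$ be 1-Lipschitz for this norm on $[-1,1]^{Q\times J}$. Then $F$ is uniformly within $6\xi Q$ of a polynomial of degree at most $CJq^2\xi^{-1}\log(Jq/\xi)$.*

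*Proof* We first describe a randomized measurement of a number $z=\cos\psi$, with tolerance $\tau\in(0,1)$. Take $\ell=\lceil10\pi/\tau\rceil$, draw $\varphi$ with density proportional to $G_{\ell,b}$, and return $\cos(\psi+\varphi)$.

The two bounds on the kernel give $\mathbb P(|\varphi|>\tau)\le11\cdot36^{-b}$. The result has the law of $\cos\psi'$, where $\psi'$ has density proportional to $G_{\ell,b}(\psi'-\psi)+G_{\ell,b}(\psi'+\psi)$. This density is a polynomial in $z$ of degree at most $b\ell$.

For each dyadic block $I$ of rows, put $\tau_I=\xi Q/(q|I|)$. When $\tau_I<1$, measure the mean of each column over $I$ with tolerance $\tau_I$. All measurements are independent, and there are at most $2Jq/\xi$ of them. With $b=O(\log(Jq/\xi))$, they are all within tolerance with probability at least $1-\xi$.

Let $\tilde v$ be the point of the cube, of least Euclidean norm, that agrees with all the measurements within their tolerances. Put $\tilde v=0$ if there is no such point.

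On the good event, the column sums of $\tilde v-v$ over any dyadic block are at most $2\xi Q/q$ in absolute value. This also holds for the unmeasured blocks, since they have $|I|\le\xi Q/q$. Every interval of rows is a union of at most $2q$ dyadic blocks, so $\|\tilde v-v\|\le4\xi Q$. In all cases $\|\tilde v-v\|\le2Q$. Therefore $|\mathbb EF(\tilde v)-F(v)|\le6\xi Q$.

By independence, $\mathbb EF(\tilde v)$ is a polynomial in $v$ of degree at most $CJb\sum_I1/\tau_I$. Each of the $q+1$ dyadic levels contributes at most $q/\xi$ to this sum. ∎

Let $W=2^p$ be the least power of two with $W\ge1/\varepsilon$. Divide a window of length $W$ into $Q=W^2$ cells, and define
$$F(v)=\inf_{a_1,\dots,a_Q\in\mathcal A}\Big[\frac1W\sum_{t,y}\mathcal L(a_t,y)v_{t,y}+\#\{t:a_t\ne a_{t+1}\}\Big].$$

**Lemma 6** *Let $0<\varepsilon<1/2$. There is a polynomial $\Pi$ such that $|\Pi(v)-F(v)/W|\le C\varepsilon$ whenever the rows of $v$ are probability vectors. Its degree is $O_J(\varepsilon^{-2}\log^3(1/\varepsilon))$. For the classification error with $J=2$, it is $O(\varepsilon^{-1}\log^4(1/\varepsilon))$.*

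*Proof* On the cube, the first term of $F$ lies in $[-JW,JW]$. Only sequences with at most $2JW$ changes therefore matter. For such a sequence, the first term is Lipschitz with constant $(2JW+1)J/W\le3J^2$. Lemma 5 with $\xi=\varepsilon/(J^2W)$ proves the general bound.

For two classes, put $g_t=v_{t,1}-v_{t,2}$. For a dyadic block $I$, let
$$\Psi(I)=\max_{a\in\{\pm1\}^I}\Big[\frac1W\sum_{t\in I}a_tg_t-2\,\#\text{changes of }a\Big].$$
Then $F=(W-\Psi(\text{window}))/2$. If $I$ has $W$ cells, no change pays, and $\Psi(I)=|\sum_Ig_t|/W$.

For a larger block with halves $I',I''$, put $\Delta(I)=\Psi(I')+\Psi(I'')-\Psi(I)$. The key fact is that the Lipschitz constant of $\Delta(I)$ does not grow with $|I|$.

Let $\Psi_\pm(I')$ be the optimum when a fixed sign $\pm$ is appended on the right of $I'$, a change there being charged. Define $\Psi_\pm(I'')$ in the same way on the left of $I''$. Let $z'$ and $z''$ be the corresponding differences $\Psi_+-\Psi_-$. We have $\Psi(I')=\max_\pm\Psi_\pm(I')$, likewise for $I''$, and $\Psi(I)=\max_\pm(\Psi_\pm(I')+\Psi_\pm(I''))$. Hence
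$$\Delta(I)=\tfrac12\big(|z'|+|z''|-|z'+z''|\big).$$

Dynamic programming computes $z'$ by the recursion
$$z_0=0,\qquad z_t=\operatorname{clip}_{[-2,2]}(z_{t-1}+2g_t/W).$$
Clipping is monotone and 1-Lipschitz. For two inputs $g,\tilde g$, it follows that
$$z_t-\tilde z_t\le\max\{0,\ z_{t-1}-\tilde z_{t-1}+2(g_t-\tilde g_t)/W\}.$$
By induction, $z_t-\tilde z_t$ is at most $2/W$ times the largest sum of $g-\tilde g$ over a possibly empty interval ending at $t$. Exchanging the inputs gives $|z'-\tilde z'|\le2\|g-\tilde g\|/W$. The same holds for $z''$, so $\Delta(I)$ is $(4/W)$-Lipschitz.

Now $\Psi(\text{window})$ is the sum of $\Psi(I)$ over the blocks of $W$ cells, minus the sum of $\Delta(I)$ over all larger dyadic blocks. Approximate each term by Lemma 5, with one column and $\xi=\varepsilon/(p+1)$. A block contributes an error of at most $24\xi|I|/W$, so each of the $p+1$ levels contributes at most $24\xi W$. The total error is at most $24\varepsilon W$. The degree of the sum is the largest degree of its terms, which is $O(\varepsilon^{-1}\log^4(1/\varepsilon))$. ∎

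### 5.3 How good are k intervals?

*Proof of Theorems 2(a) and 3* Let $L$ be the degree bound of Lemma 6. We show that $R_k$ can be estimated within $C\varepsilon$ when $k\ge C'$ and $n\ge C'k^{1-1/L}e^{C'k/N}$. In this proof, $C'$ depends on $\varepsilon$, $J$ and the loss. Rescaling $\varepsilon$ then gives the statements for bounded losses.

**Step 1: a penalty replaces the constraint.** Put $V(\beta)=\inf_j(R_j+\beta j/k)$. For every $\beta\ge0$ we have $V(\beta)-\beta\le\bar R(k)$. Equality holds when $-\beta/k$ is a slope of $\bar R$ at $k$, and such a $\beta$ lies in $[0,2]$.

Since $V$ is nondecreasing, the maximum of $V(\beta)-\beta$ over the multiples of $\varepsilon$ in $[\varepsilon,3]$ is within $\varepsilon$ of $\bar R(k)$. By Lemma 2, $|R_k-\bar R(k)|\le2/(k-3)$. It is thus enough to estimate $V(\beta)$ for these finitely many $\beta$.

**Step 2: localization.** Fix $\beta$ and stretch the profile to $[0,T]$, with $T=k/\beta$. For an interval $I$, let $\Phi(I)$ be the infimum over rules of the loss integrated on $I$ plus the number of bounds in $I$. Then $\Phi([0,T])=TV(\beta)-1$.

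Let $v(x)$ be the array of the averages of $\eta$ over the $Q$ cells of $[x,x+W]$. On such a window, only rules with at most $W$ bounds matter. Moving a bound to the nearest end of a cell costs at most $1/W$. Therefore
$$0\le F(v(x))-\Phi([x,x+W])\le1 .$$

If an interval is cut into pieces, its value of $\Phi$ differs from the sum over the pieces by at most the number of cuts. Cut $[0,T]$ along a grid of step $W$, average over the offset, and apply Lemma 6. For $k\ge C'$ we obtain
$$\Big|V(\beta)-\frac1T\int_0^{T-W}\Pi(v(x))\,dx\Big|\le C\varepsilon.\tag{4}$$

**Step 3: expansion.** Consider a monomial of $\Pi$ of degree $d\ge1$. Extending its integral in (4) to all $x\in\mathbb R$ changes (4) by at most $C'/T$.

Write each factor as an integral of $\eta$, and integrate over $x$ first. This gives an integral of $\prod_i\eta_{y_i}(x_i)$ against a bounded, translation-invariant weight. The weight vanishes unless all the $x_i$ are within $W$ of each other.

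Split this integral according to the order of the $x_i$. Up to an error $C\varepsilon$, $V(\beta)$ is then a known constant plus a finite sum of terms
$$\Gamma(y,\kappa)=\frac1T\int_{\mathbb R}\int_{\mathbb R_+^{d-1}}\kappa(s)\prod_{i\le d}\eta_{y_i}(x+s_1+\dots+s_{i-1})\,ds\,dx,\qquad d\le L .$$
The integrable kernels $\kappa$ depend only on $\varepsilon$, $J$ and the loss. Also $|\Gamma(y,\kappa)|\le\|\kappa\|_1$.

The integrable functions $s\mapsto f(\sqrt s)$, with $f$ as in Lemma 4, span a dense subspace of $L^1(\mathbb R_+)$. To see this, convolve the indicator of $\{\sqrt a\le|z|\le\sqrt b\}$ with the probability density proportional to $(\sin(\sigma z/4)/z)^4$. The result is even, and its Fourier transform is bounded and supported in $[-\sigma,\sigma]$. The density has a finite first moment, so the result converges to the indicator in $L^1(|z|\,dz)$ as $\sigma\to\infty$.

Products of such functions therefore span a dense subspace of $L^1(\mathbb R_+^{d-1})$. Moreover $e^{-\lambda s}f(\sqrt s)\to f(\sqrt s)$ in $L^1$ as $\lambda\to0$. At the cost of a further error $\varepsilon$, we may thus replace each $\kappa$ by a fixed finite linear combination of kernels
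$$\prod_{j<d}e^{-\lambda s_j}f_j(\sqrt{s_j}),\tag{5}$$
for any $\lambda\le\lambda_0$. The $f_j$ and $\lambda_0\in(0,1]$ depend only on $\varepsilon$, $J$ and the loss.

**Step 4: estimation.** Use the Poisson word with $M=\min(N/4,\lambda_0k/3)$ and $m=\min(n/4,M)$. Then $\lambda=M/T\le\lambda_0$ and $1/\lambda\le C'(1+k/N)$.

Lemma 4, applied to $z\mapsto f_j(z/\sqrt\lambda)$, gives
$$e^{-\lambda s}f_j(\sqrt s)=\sum_rc^{(j)}_r\gamma_r(\lambda s).$$
Take $a(r)=\prod_jc^{(j)}_{r_j}$ and $\mathcal Y=\{y\}$, so that $\sum_ra^*(r)\le e^{C'/\lambda}$. By Lemma 3, $S/(\mu^dT)$ is unbiased for the term $\Gamma$ with kernel (5). Since $\mu\le\lambda\le1$, its variance is at most
$$\frac{e^{C'/\lambda}\,\lambda T\rho^d}{\mu^{2d}T^2}\ \le\ \frac{e^{C'/\lambda}}{\mu^LT}\ \le\ C'e^{C'k/N}\,\frac{k^{L-1}}{m^L}.$$

If $m=n/4$, this is as small as required under the hypothesis on $n$. Otherwise $m=\lambda_0k/3<N/4$, and the variance is at most $C'/k$. The number of terms and their coefficients are bounded by $C'$. Chebyshev's inequality and a union bound complete the proof for bounded losses.

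**Entropy.** $H_k$ is the optimal risk for the logarithmic loss. Mixing each prediction with the uniform law, with weight $\varepsilon/2$, increases this loss by at most $\varepsilon$. We may therefore restrict the predictions to vectors with entries at least $\varepsilon/(2J)$, on which the loss is at most $\log(2J/\varepsilon)$. The result for bounded losses, at accuracy $\varepsilon/\log(2J/\varepsilon)$, gives $L=O_J(\varepsilon^{-2}\log^5(1/\varepsilon))$. ∎

## 6 Theoretical results: lower bounds

Both lower bounds come from one construction. The line is divided into cells, and a hidden bit fixes how the length of a cell is correlated with its content. To reveal this bit, a single cell must contain both many examples and several labels. Only two classes are used, and the profile is described by $g=\eta_1-\eta_2$.

### 6.1 Two random profiles

**Lemma 7** *For every integer $L\ge1$ there are symmetric laws $\pi_0^L,\pi_1^L$ on $[-L,L]$ with the following properties. Their moments agree up to order $2L$, and their fourth moments are at most $C$. Neither gives mass to $\{0<|x|<1/4\}$. Finally, $\pi_0^L(\{0\})\ge c$ and $\pi_1^L(\{0\})=0$.*

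*Proof* For $\tau\in\{0,1\}$, draw $\varphi$ among the $4L$ angles $(2j+\tau)\pi/(4L)$ of the circle, with weights $G_{L,3}(\varphi)$. Let $x=\pm L\sin(\varphi/2)$, with a fair sign. Nonzero values satisfy $|x|\ge L\sin(\pi/(8L))\ge1/4$.

Both grids integrate exactly the trigonometric polynomials of degree less than $4L$. These include $G_{L,3}\,x^{2i}$ for $i\le L+2$, so the moments agree.

We have $G_{L,3}\le\min(1,|x|^{-6})$ and $|x|\ge L|\varphi|/\pi$. With the lower bound on the kernel, this gives $\int G_{L,3}\asymp1/L$ and $\int G_{L,3}x^4\le C/L$. The fourth moments are therefore bounded. The total weight of each grid is of order one, while the angle $0$ has weight one. ∎

Fix $\theta\in\{0,1\}$ and two laws $\mathcal Q_0,\mathcal Q_1$ for the content of a cell. Concatenate $k'$ independent cells, each drawn as follows:

1. draw a fair bit $\tau$;
2. give the cell the length $w=x^2/k'$, with $x\sim\pi_\tau^L$;
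3. independently of $w$, draw its content from $\mathcal Q_{\tau\oplus\theta}$.

Then append an interval of length $T_0\ge1$ on which $g=1$. The input is uniform on the whole. The integers $L$ and $k'$ are chosen below. We use two kinds of content.

- **For Test.** Under $\mathcal Q_0$, $g$ is a fair sign, constant on the cell. Under $\mathcal Q_1$, it is a fair sign on the first half and the opposite sign on the second. Take $d=2$ and $T_0=c_2/\varepsilon$.
- **For Error.** Under $\mathcal Q_i$, $g$ is the constant $x'/L'$, with $x'\sim\pi_i^{L'}$ and $L'=\lfloor c_3/\varepsilon\rfloor$. Take $d=2L'$ and $T_0=1$.

Here $c_2$ and $c_3$ are small absolute constants. In both cases, fewer than $d$ labels, at any given relative positions in a cell, have the same joint law under $\mathcal Q_0$ and $\mathcal Q_1$.

**The two profiles are separated.** Count the runs of constant sign of $g$, ignoring the stretches where $g=0$. The signs of the cells are independent and fair. With probability close to one, the number of runs is therefore $r_\theta k'+O(\sqrt{k'})$, for some $r_\theta\in[0,1]$.

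Put $p=\pi_0^L(\{0\})$ and $p'=\pi_0^{L'}(\{0\})$.

- For Test, the fraction of nonempty cells does not depend on $\theta$. The fraction of nonempty split cells is $1/2$ for $\theta=0$ and $(1-p)/2$ for $\theta=1$. Hence $r_0-r_1=p/2$.
- For Error, the fraction of cells with $w>0$ and $g\ne0$ is $\frac12[(1-p)(1-p')+1]$ for $\theta=0$ and $\frac12[2-p-p']$ for $\theta=1$. Hence $r_0-r_1=pp'/4$.

In both cases $r_0-r_1\ge c$. Choose $k'=\lceil2k/(r_0+r_1)\rceil$, so that $k\le k'\le Ck$.

For $\theta=1$ there are then at most $k$ runs, and $E_k$ equals the Bayes error. For $\theta=0$ there are at least $k+ck'$ runs. Removing a run from an alternating sequence lowers the number of runs by at most two. A $k$-interval rule therefore has the wrong sign throughout at least $ck'/2$ runs.

On each run, $\int|g|$ is at least $1/(32k')$ for Test and at least $1/(64k'L')$ for Error. The total length of the cells has bounded mean and variance $O(1/k')$. For large $k$, the following thus hold with probability at least $0.99$ under each $\theta$.

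- **Test.** $E_k=0$ for $\theta=1$, and $E_k\ge c/T_0\ge\varepsilon$ for $\theta=0$.
- **Error.** The Bayes error is $\sum_iw_i(1-|g_i|)\big/\big(2\sum_iw_i+2\big)$. Since $\mathbb Ew$ does not depend on $\tau$, it is within $o(1)$ of a number that does not depend on $\theta$. The excess of $E_k$ over it is zero for $\theta=1$, and at least $c/L'\ge3\varepsilon$ for $\theta=0$.

In each case, a correct answer to the task identifies $\theta$.

### 6.2 The two words are close

**Lemma 8** *Consider the Poisson word with total intensity $\lambda$ and labeled intensity $\mu$ per unit length. Take $L=\lfloor c_4k/\lambda\rfloor$ if this is at least $2d$, and $L=1$ otherwise, where $c_4$ is a small absolute constant. The total variation distance between the laws of the word for $\theta=0$ and $\theta=1$ is at most*
$$C_d\,k\,(\mu/k)^d\,e^{-ck/\lambda}.$$

*Proof* The words of the cells are independent, and the final interval does not depend on $\theta$. It is enough to bound the distance for one cell and multiply by $k'$.

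Suppose that $L=1$, so that $w\le1/k'$. Use the same $\tau$, $w$ and point positions under both hypotheses. The words can then be made equal unless the cell has at least $d$ labeled points, which has probability at most $(\mu/k')^d$. In this case $e^{-ck/\lambda}$ is bounded below in terms of $d$.

Suppose now that $L\ge2d$. Let $P_\tau(j)=\mathbb E[e^{-\lambda w}(\lambda w)^j/j!\mid\tau]$. Let $\mathcal W_{j,i}$ be the law of the word of a cell with $j$ points and content drawn from $\mathcal Q_i$. It does not depend on the length. The difference between the two laws for one cell factorizes as
$$\frac12\sum_j\big(P_0(j)-P_1(j)\big)\big(\mathcal W_{j,0}-\mathcal W_{j,1}\big).$$
The distance between $\mathcal W_{j,0}$ and $\mathcal W_{j,1}$ is at most the probability of at least $d$ labels, hence at most $\binom jd\rho^d$.

Put $\Lambda=\lambda L^2/k'$, so that $\lambda w\le\Lambda$. The moments of $w$ agree up to order $L$ for the two values of $\tau$. Expanding the exponential gives
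$$|P_0(j)-P_1(j)|\le\sum_{q>L,\ q\ge j}\frac{\Lambda^q}{j!\,(q-j)!}.$$
Since $\sum_j\binom jd\frac1{j!(q-j)!}=\frac{2^{q-d}}{d!(q-d)!}$, the distance for one cell is at most
$$(\rho\Lambda)^d\sum_{i>L-d}\frac{(2\Lambda)^i}{i!}.$$
For $i\ge L/2$ and small $c_4$, we have $(2\Lambda)^i/i!\le(4e\lambda L/k')^i\le e^{-2i}$. The distance is therefore at most
$$2(\mu L^2/k')^de^{-L}\le C_d(\mu/k)^de^{-L/2}.$$
Finally, $L\ge c_4k/(2\lambda)$. ∎

### 6.3 From words to arbitrary procedures

*Proof of Theorems 1(b) and 2(b)* Suppose that a procedure solves the task, and convert its answer into a guess of $\theta$.

On $N$ distinct integer inputs, the probability of guessing $1$ depends on the set of inputs and on one of finitely many patterns. A pattern specifies the order of presentation and the labels. Color each $N$-subset of the integers by the list of these probabilities, rounded to multiples of $0.01$. By Ramsey's theorem, there is an infinite set $s_1<s_2<\cdots$ all of whose $N$-subsets have the same color.

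Given a profile from Sect. 6.1, cut it into pieces of probability at most $0.01/N^2$ on which $g$ is constant. Send the $i$-th piece to the point $s_i$. By Lemma 1, the resulting law has the same $E_k$. In the construction for Test, $Y$ remains a function of $X$.

A sample from this law contains a tie with probability at most $0.01$. Without ties, the word of the sample determines the behavior of the procedure up to $0.01$. We thus obtain a procedure that reads only the word and loses at most $0.02$ in success probability.

Now take the Poisson word with labeled intensity $\mu=10n/T_0$ and unlabeled intensity $10N/T_0$, so that $\lambda\le20N/T_0$. With probability at least $0.99$, it contains at least $n$ labeled and $N-n$ unlabeled points. Random subsets of these sizes form the word of a genuine sample.

Altogether, $\theta$ is guessed from the Poisson word with probability at least $2/3-0.04$ under each hypothesis. The distance in Lemma 8 must then be at least $1/5$. This gives
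$$\frac n{T_0}\ \ge\ c_d\,k^{1-1/d}\exp\Big(\frac{c\,kT_0}{dN}\Big).$$
For Test, $d=2$ and $T_0=c_2/\varepsilon$, which proves Theorem 1(b). For Error, $d\asymp1/\varepsilon$ and $T_0=1$, which proves Theorem 2(b). ∎

## 7 Conclusion

This article answers the closing question of [6] for the evaluation of discretizations. With no assumption on the distribution, unlabeled examples reduce by a power of $k$ the number of labels needed to check that $k$ intervals suffice, or to estimate their best error or entropy at a fixed accuracy. The saving begins when the total number of examples reaches the order $k/\log k$. For the test, and for the error with two classes, the cost of a limited unlabeled sample is the factor $e^{\Theta(k/N)}$.

The unlabeled examples carry no information about the classes here. They only reveal which labeled examples are close to each other, and this is enough to evaluate a model that is too large to be learned.

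Several gaps remain. In Theorem 1, the dependence on $\varepsilon$ is tight up to constants inside the exponential, but the prefactor is only located between $\varepsilon^{-1}$ and $\varepsilon^{-2}$. In Theorem 2, the two exponents differ by a factor $\log^4(1/\varepsilon)$, and the coefficient of $k/N$ is not determined as a function of $\varepsilon$. For the entropy, and for more than two classes, the optimal exponent is open. Finally, the constants in Sect. 5.3 are large, and we make no claim that this estimator is practical as it stands.
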